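\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Orb}{\operatorname{Orb}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\algo}[1]{\textnormal{\textsc{#1}}}

\title{Deterministic computation of Krylov spaces of several matrices\\ in nearly the time of matrix multiplication}
\author{Claude}
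\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ matrices of size $n\times n$ over a field, the smallest subspace which contains some given vectors and is invariant under all these matrices is classically computed in $O(kn^3)$ field operations. This paper gives a deterministic algorithm which, over any field and for $k\le n^2$, uses $O(kn^\omega)$ operations up to logarithmic factors, where $\omega>2$ is any feasible exponent for matrix multiplication. The matrices need not commute or be generic. For fixed $k$ in characteristic zero, the cost is $O(n^\omega\log(n)\log\log(n))$. The same bounds follow for minimizing weighted automata and testing their equivalence. The algorithm encodes the matrices in a single $q$-difference system, and rests on a new method for expanding one column of the fundamental matrix of such a system.
\end{abstract}

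\section{Introduction}
\label{sec:intro}

The basic questions about a single linear operator have, one after the other, been reduced to matrix multiplication. Keller-Gehrig \cite{KG85} did so for Krylov spaces and for the characteristic polynomial, up to a logarithmic factor. Neiger and Pernet \cite{NP21} removed this factor for the characteristic polynomial, without randomization or genericity assumptions, and with Villard they then lowered it for Krylov spaces \cite{NPV24}. These reductions rely on powers of a matrix or on univariate polynomial matrices, and neither tool carries over to operators that do not commute. For two operators, the standard way of computing the space spanned by the iterates of a vector still adds one vector at a time, at a cubic cost. This paper gives a deterministic reduction to matrix multiplication for several operators.

Let $\K$ be a field, let $A_1,\ldots,A_k\in\K^{n\times n}$, and let $U$ be a subspace of $\K^n$. The \emph{Krylov space} $\Orb(A_1,\ldots,A_k;U)$ is the smallest subspace of $\K^n$ which contains $U$ and is invariant under every $A_j$. It is spanned by the vectors $A_{j_1}\cdots A_{j_\ell}u$ with $\ell\ge0$ and $u\in U$.

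\begin{theorem}
\label{thm:main}
Let $\K$ be a field over which $n\times n$ matrices are multiplied in $O(n^\omega)$ operations, with $\omega>2$. Given $A_1,\ldots,A_k\in\K^{n\times n}$ with $1\le k\le n^2$, and a basis of $U\subseteq\K^n$, a basis of $\Orb(A_1,\ldots,A_k;U)$ can be computed deterministically using
\[
  O\big(k\log(2k)\; n^\omega\log(n)\log\log(n)\big)
\]
operations in $\K$ if the characteristic of $\K$ is zero or at least $200kn^2$. In any other characteristic, this bound holds after multiplication by $\log(n)^2$.
\end{theorem}

The condition $k\le n^2$ holds in particular when the matrices are linearly independent. Its only role is to keep $\log(k)$ in $O(\log(n))$.

\paragraph{Outline}
The introduction continues with the cost model (Section~\ref{sec:framework}), earlier results (Section~\ref{sec:previous}), the application to automata (Section~\ref{sec:automata}), the approach and its two new tools (Sections~\ref{sec:approach} and~\ref{sec:tools}), and open questions (Section~\ref{sec:perspectives}). Section~\ref{sec:prelim} collects notation and known subroutines. Section~\ref{sec:main} gives the main algorithm and its analysis. The two tools are established in Sections~\ref{sec:rank} and~\ref{sec:series}. Appendix~\ref{app:q} constructs the element of large multiplicative order that the algorithm needs.

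\subsection{Framework for complexity bounds}
\label{sec:framework}

We count additions, subtractions, multiplications, inversions and zero tests in $\K$. As in \cite{NP21}, we fix $2<\omega\le3$ and one algorithm which multiplies $n\times n$ matrices in $O(n^\omega)$ operations, and we use it for all matrix products. Polynomials of degree less than $e$ are multiplied in $\M(e)\in O(e\log(e)\log\log(e))$ operations \cite{CK91}. In asymptotic bounds, logarithms are understood to be at least $1$. Our bounds do not account for the growth of coefficients over fields such as $\mathbb{Q}$.

\subsection{Previous work}
\label{sec:previous}

For $k=1$, a basis of the Krylov space is obtained in $O(n^\omega\log(n))$ operations by \cite{KG85}. This is improved in \cite{NPV24} to $O(n^\omega\log\log(n))$, and to $O(n^\omega)$ when there are few starting vectors. Commuting matrices can be treated one after the other. For general matrices and $k\ge2$, three kinds of methods are known.

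\begin{description}
\item[\it Vector by vector:] one applies the matrices to each new basis vector and maintains an echelon form. This costs $O(kn^3)$ operations \cite[Prop.\,2.1]{Kie20}. In automata theory the method goes back to Sch\"utzenberger \cite{Sch61}; see also \cite{Tze92,CMR07} and the history in \cite{Kie20}. In representation theory it is the \emph{spinning} step of the MeatAxe \cite{Par84,HR94}.
\item[\it Random linear combinations:] one multiplies a vector by up to $n$ successive random combinations of the $A_j$. This gives a randomized equivalence test for automata \cite{KMOWW13}, which benefits from sparsity but is cubic for dense input.
\item[\it Kronecker squares:] over $\mathbb{Q}$, taking powers of $\sum_jA_j\otimes A_j$ gives fast parallel algorithms \cite[Sec.\,5]{Kie20}, with matrices of size $n^2\times n^2$.
\end{description}

When the input comes with a decomposition into layers, as an algebraic branching program does, the layers can be processed separately \cite{RS05}. No such decomposition is available in general. We have not found a published subcubic bound for general dense input with $k=2$, even among randomized algorithms.

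\subsection{A consequence: weighted automata}
\label{sec:automata}

A weighted automaton over $\K$ with $n$ states and $k$ letters consists of matrices $A_1,\ldots,A_k\in\K^{n\times n}$, a row vector $\alpha$ and a column vector $\eta$. It gives the word $j_1\cdots j_\ell$ the weight $\alpha A_{j_1}\cdots A_{j_\ell}\eta$. Two automata are equivalent if they give each word the same weight. An automaton is minimal if no equivalent one has fewer states. The standard bound for equivalence testing and for minimization is $O(kn^3)$ \cite[Thms.\,2.3 and 3.6]{Kie20}.

\begin{corollary}
\label{cor:automata}
For weighted automata over $\K$ with at most $n$ states and $k\le n^2$ letters, one can deterministically test equivalence, and compute a minimal equivalent automaton, within the bounds of Theorem~\ref{thm:main}.
\end{corollary}

Taking $\K=\F_2$, this includes deciding whether two unambiguous finite automata accept the same language \cite{SH85}, since each word then has zero or one accepting path. The exponent in Corollary~\ref{cor:automata} is tied to matrix multiplication: Remark~\ref{rmk:verif} shows that equivalence testing with two letters is at least as hard as verifying a matrix product. For the latter we know of no deterministic algorithm with a smaller exponent than that of multiplication; see \cite{Kun18}.

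\subsection{Approach, and existing tools}
\label{sec:approach}

A natural attempt is to replace the $A_j$ by one linear combination of them. This fails even for a generic combination: the powers of a combination of $A_1$ and $A_2$ do not distinguish $A_1A_2$ from $A_2A_1$. We use instead a single \emph{semilinear} operator
\[
  \Phi: f(x)\mapsto P(x)f(qx).
\]
Here $q\in\K$ has large multiplicative order, and $P$ is a polynomial matrix of dimension $m\in O(n)$ and degree $d\in O(k)$ built from the $A_j$, with $P(0)=I$. For a suitable $P$, the iterates of a constant vector $v$ under $\Phi$ span the whole sought space over $\K(x)$. This is a $q$-difference counterpart of a known phenomenon, the linear independence of the iterated integrals of a Fuchsian differential system \cite{DDMS11}.

These iterates have about $dm^3$ coefficients in total, so we cannot compute them. We work with the power series matrix $G$ defined by
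\begin{equation}
\label{eq:G}
  G(0)=I,\qquad G(qx)=G(x)P(x),
\end{equation}
which turns $\Phi$ into the substitution $x\mapsto qx$. We compute only the first $O(dm)$ coefficients of the vector $G(x)v$. They need not span the whole space, but they miss only a small part of it. This is shown by comparing the degree of a folded Wronskian with its order of vanishing, a technique from the construction of subspace designs and rank condensers \cite{GK16,FG15}. Geometric progressions play a similar role in the hitting sets of \cite{FS13}. We then restart modulo the subspace already found. The missing fraction is squared in each round, so that $O(\log\log(n))$ rounds suffice.

\subsection{New tools}
\label{sec:tools}

We write $\Orb(P;v)$ for the Krylov space of $v$ under the coefficients of the polynomial matrix $P$, and $\ord(q)$ for the multiplicative order of $q\in\K\setminus\{0\}$, which may be infinite. The first tool applies to the following matrices.

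\begin{definition}
\label{def:admissible}
A matrix $P\in\K[x]^{m\times m}$ of degree $d\ge1$ is \emph{admissible} if $P(0)=I$, its coefficient of degree $d$ is $(-1)^dI$, and $\det(P)=(1-x)^{dm}$.
\end{definition}

\begin{theorem}
\label{thm:rank}
Let $P\in\K[x]^{m\times m}$ be admissible of degree $d$, let $v\in\K^m$ be nonzero, and let $r=\dim\Orb(P;v)$. Let $N\ge1$, and assume $\ord(q)>\max(N,dr^2/2)$. Then the first $N$ coefficients of $G(x)v$ span a subspace of $\Orb(P;v)$ of codimension less than $dr^2/(2N)$.
\end{theorem}

The remaining difficulty is to compute these coefficients. Equation~\eqref{eq:G} multiplies $G$ by $P$ on the right, so it gives no recurrence on the coefficients of $Gv$ alone. Expanding all of $G$ to order $dm$ by fast series methods \cite{BCLSS12} costs $dm^{\omega+1}$ operations up to logarithmic factors. The second tool saves a factor of about $m$.

\begin{theorem}
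\label{thm:series}
Let $m\ge2$ be a power of $2$, and let $P\in\K[x]^{m\times m}$ have $P(0)=I$ and degree at most $d$, where $1\le d\le m^2$. Let $v\in\K^m$, and assume $\ord(q)>(4d+3)m$. There is a deterministic algorithm \algo{SeriesColumn} which, given $P$, $v$ and $q$, computes $G(x)v\bmod x^{(4d+2)m}$ using $O(d\log(2d)\,m^\omega\log(m))$ operations in $\K$.
\end{theorem}

The algorithm expands a block of combinations of columns of $G$ together with a block of combinations of rows of $G^{-1}$. The products of their coefficients form a matrix of rank $m$, whose antidiagonals satisfy the parity checks of a Reed--Solomon code. The parity checks give new entries of this matrix, and the rank condition turns these entries into new coefficients of both series. Once the precision has doubled, we halve the block size.

The trade-off between dimension and degree is the one of \cite{KG85,NP21}. Our closest model is Villard's division-free determinant algorithm \cite{Vil26}, which at each level extends a block Krylov sequence using a block Hankel system and a degree bound in a second variable. There the variables commute and the constant term is a fixed cyclic permutation, which keeps the systems invertible. Here the constant term is the identity. We keep our systems invertible by mixing columns with powers of $x$, in the spirit of Katz's construction of cyclic vectors \cite{Kat87}. The scalars in these mixtures are found with the characteristic polynomial algorithm of \cite{NP21}.

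\subsection{Perspectives}
\label{sec:perspectives}

It remains open whether the logarithmic factors in Theorem~\ref{thm:main} can be removed, as \cite{NP21} does for the characteristic polynomial. Also, the basis we return consists of linear combinations of iterates. In particular, our equivalence test does not produce a word on which two inequivalent automata differ, whereas the cubic algorithm does. Finding such a word deterministically within the same cost is a natural next question.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Vectors are columns unless stated otherwise. For a matrix $C$ of polynomials or power series in $x$, its coefficient of degree $i$ is written $C_i$. An interval $[a,a')$ is a set of integers. A vector of polynomials is \emph{primitive} if its entries have gcd $1$. We write $\bigwedge^rC$ for the $r$th exterior power of $C$, that is, the matrix of its $r\times r$ minors.

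\subsection{Fundamental matrices of $q$-difference systems}

Let $P\in\K[x]^{m\times m}$ have degree at most $d$ and $P(0)=I$. For $\ell\ge0$ let
\[
  P^{(\ell)}(x)=P(x)P(qx)\cdots P(q^{\ell-1}x),
\]
with $P^{(0)}=I$. This matrix has degree at most $d\ell$, and $\Phi^\ell v=P^{(\ell)}v$ for $v\in\K^m$.

\begin{lemma}
\label{lem:G}
If $\ord(q)\ge\rho$, then \eqref{eq:G} has a unique solution $G$ modulo $x^\rho$. Its coefficients lie in the unital algebra generated by the coefficients of $P$, and for all $\ell\ge0$,
\begin{equation}
\label{eq:iterate}
  G(q^\ell x)=G(x)P^{(\ell)}(x)\bmod x^\rho .
\end{equation}
\end{lemma}
\begin{proof}
In degree $s\ge1$, the equation reads $(q^s-1)G_s=\sum_{j=1}^{s}G_{s-j}P_j$, and $q^s\neq1$ for $s<\rho$. This gives the first two claims. The last one follows by induction on $\ell$.
\end{proof}

\subsection{Basic subroutines and their complexity}
\label{sec:subroutines}

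We use the following known deterministic algorithms.
\begin{itemize}
\item Inverting an $n\times n$ matrix costs $O(n^\omega)$ operations, and finding a basis or a reduced echelon basis of the span of $e\ge n$ vectors in $\K^n$ costs $O(en^{\omega-1})$ operations \cite{BH74,IMH82}.
\item The characteristic polynomial of an $n\times n$ matrix costs $O(n^\omega)$ operations \cite[Thm.\,1.1]{NP21}.
\item If $\ord(q)\ge e$, then evaluating a polynomial of degree less than $e$ at $1,q,\ldots,q^{e-1}$, and interpolating from these points, cost $O(\M(e))$ operations \cite{BS05}.
\end{itemize}

We will also multiply series whose coefficients become known one block at a time. For this we use the schedule of online multiplication \cite{FS74,vdH02}, modified so that it looks slightly further ahead. A \emph{tile of side $\tau$} is a square $[a\tau,(a+1)\tau)\times[a'\tau,(a'+1)\tau)$ with $a,a'\ge0$, where either $\tau=1$ and $\min(a,a')\le3$, or $\tau\in\{2,4,8,\ldots\}$ and $\min(a,a')\in\{2,3\}$. A tile is \emph{ready at time $t$} if it is contained in $[0,t)^2$.

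\begin{lemma}
\label{lem:tiles}
The tiles partition $\mathbb{Z}_{\ge0}^2$. If $i,j<t$ and $i+j\le t+1$, the tile containing $(i,j)$ is ready at time $t$. The tiles ready at time $t$ have sides at most $\max(1,t/3)$, and the sum of their sides is in $O(t\log(2t))$.
\end{lemma}
\begin{proof}
A pair with $\min(i,j)\le3$ lies in a tile of side $1$ and in no other tile. Any other pair lies in exactly one tile, whose side $\tau\ge2$ is determined by $2\tau\le\min(i,j)<4\tau$. The second claim is clear for $\tau=1$. For $\tau\ge2$ we have $(\max(a,a')+2)\tau\le i+j\le t+1$, hence $(\max(a,a')+1)\tau\le t$. Finally, a ready tile of side $\tau\ge2$ has $3\tau\le t$, and there are at most $8t/\tau$ ready tiles of each side $\tau$.
\end{proof}

\section{Algorithm for the Krylov space of several matrices}
\label{sec:main}

This section derives Theorem~\ref{thm:main} and Corollary~\ref{cor:automata} from Theorems~\ref{thm:rank} and~\ref{thm:series}, which are proved afterwards. We assume $n\ge2$.

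\subsection{Two reductions}

\paragraph{Removing a known subspace}
Once part of the Krylov space is known, the rest is again a Krylov space, with one starting vector and one more matrix.

\begin{lemma}
\label{lem:quotient}
Let $V=\Orb(A_1,\ldots,A_k;U)$, let $U\subseteq W\subseteq V$, and let $\Pi$ be a projection of $\K^n$ with kernel $W$. Let $u_1,\ldots,u_g$ be a basis of $\Pi(A_1W+\cdots+A_kW)$. If $g=0$, then $W=V$. Otherwise, let $B_j=\Pi A_j$ for $j\le k$, and let $B_{k+1}$ be a matrix with image in $\Span(u_1,\ldots,u_g)$ such that $B_{k+1}u_i=u_{i+1}$ for $i<g$. Then
\[
  V=W\oplus Z,\qquad\text{where } Z=\Orb(B_1,\ldots,B_{k+1};\K u_1).
\]
\end{lemma}
\begin{proof}
If $g=0$, then $W$ is invariant under the $A_j$ and contains $U$, so $W=V$. Assume $g>0$. The image of $\Pi$ contains $u_1$ and the images of all the $B_j$. It therefore contains $Z$, and $W\cap Z=0$.

Since $\Pi w\in w+W$ for all $w$, we have $\Pi V\subseteq V$. Hence $V$ contains the $u_i$ and is invariant under $B_1,\ldots,B_{k+1}$, which gives $W+Z\subseteq V$. Conversely, $Z$ contains all the $u_i$, so $A_jW\subseteq W+Z$; and $A_jZ\subseteq W+B_jZ\subseteq W+Z$. Thus $W+Z$ is invariant and contains $U$, so it contains $V$.
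\end{proof}

\paragraph{From several matrices to an admissible matrix}
Let $B_1,\ldots,B_{k+1}\in\K^{n\times n}$, let $m\ge2n$, and let $d=k+5$. With a new variable $y$, set $\beta=y(y-1)$ and $B=\sum_{j=1}^{k+1}B_jy^j$. Define
\begin{equation}
\label{eq:encode}
  H(y)=\diag\left(\begin{bmatrix}I_n&\beta B\\0&I_n\end{bmatrix}\begin{bmatrix}I_n&0\\\beta I_n&I_n\end{bmatrix},\;I_{m-2n}\right),
  \qquad
  P(x)=(1-x)^d\,H\!\left(\frac1{1-x}\right).
\end{equation}

\begin{lemma}
\label{lem:encode}
The matrix $P$ is admissible of degree $d$. If $u\in\K^n$, $v=(u,0,0)\in\K^n\oplus\K^n\oplus\K^{m-2n}$, and $Z=\Orb(B_1,\ldots,B_{k+1};\K u)$, then $\Orb(P;v)=Z\oplus Z\oplus0$.
\end{lemma}
\begin{proof}
We have $\det(H)=1$ and $H=I+\beta S$, where
\[
  S=\diag\left(\begin{bmatrix}\beta B&B\\I_n&0\end{bmatrix},\;0\right).
\]
So $H$ has degree at most $d$, and $H(0)=H(1)=I$. Writing $H=\sum_iH_iy^i$ gives $P=\sum_iH_i(1-x)^{d-i}$. Hence $P$ is a polynomial matrix with $P(0)=H(1)=I$, with leading coefficient $(-1)^dH_0=(-1)^dI$, and with determinant $(1-x)^{dm}$.

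The polynomials $(1-x)^{d-i}$ are linearly independent, so the coefficients of $P$ and of $H$ span the same space of matrices. The coefficients of $\beta S$ and of $S$ also span the same space, because a linear form on matrices vanishes on $\beta S$ if and only if it vanishes on $S$. Therefore $\Orb(P;v)=\Orb(S;v)$.

The space $Z\oplus Z\oplus0$ contains $v$ and is invariant under the coefficients of $S$. Conversely, suppose that $\Orb(S;v)$ contains $(w,0,0)$. Applying the constant coefficient of $S$ shows that it contains $(0,w,0)$. As $S\cdot(0,w,0)=(Bw,0,0)$, it contains $(B_jw,0,0)$ for every $j$. By induction it contains $Z\oplus Z\oplus0$.
\end{proof}

\subsection{Algorithm and correctness}

\begin{algorithm}[ht]
\caption{\algo{KrylovSpace}$(A_1,\ldots,A_k,U,q)$}
\label{algo:main}
\begin{algorithmic}[1]
\Require $A_1,\ldots,A_k\in\K^{n\times n}$ with $k\le n^2$, a basis of $U$, and $q$ with $\ord(q)>28(k+5)n^2$.
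\Ensure a basis of $\Orb(A_1,\ldots,A_k;U)$.
\State $d\gets k+5$; \ $m\gets$ the least power of $2$ with $m\ge2n$; \ $W\gets U$
\Loop
  \State $\Pi\gets$ a projection with kernel $W$; \ $(u_1,\ldots,u_g)\gets$ a basis of $\Pi(A_1W+\cdots+A_kW)$
  \State \textbf{if} $g=0$ \textbf{then return} a basis of $W$
  \State $B_1,\ldots,B_{k+1}\gets$ the matrices of Lemma~\ref{lem:quotient}; \ $P\gets$ the matrix of \eqref{eq:encode}
  \State $c\gets\algo{SeriesColumn}(P,(u_1,0,0),q)$
  \State $W\gets W+{}$the span of the projections on the first $n$ coordinates of the coefficients of $c$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:correct}
Algorithm~\ref{algo:main} is correct, and its loop is executed $O(\log\log(n))$ times.
\end{proposition}
\begin{proof}
Let $V$ be the sought space, and let $N=(4d+2)m$, so that $N\ge8dn$. Since $m<4n$, we have $(4d+3)m<28dn$. We also have $d\le n^2+5\le m^2$. So Theorem~\ref{thm:series} applies to each call.

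Suppose that $U\subseteq W\subseteq V$ at the start of an iteration, as is true initially, and let $\delta=\dim V-\dim W$. If $g=0$, the output is correct by Lemma~\ref{lem:quotient}. Otherwise $V=W\oplus Z$ with $\dim Z=\delta$. By Lemma~\ref{lem:encode}, the space $\Orb(P;(u_1,0,0))$ is $Z\oplus Z\oplus0$, of dimension $r=2\delta$. As $dr^2/2\le2dn^2<\ord(q)$, Theorem~\ref{thm:rank} applies. The coefficients of $c$ thus span a subspace of $Z\oplus Z\oplus0$ of codimension less than
\[
  \frac{2d\delta^2}{N}\le\frac{\delta^2}{4n}.
\]
Its projection on the first $n$ coordinates is a subspace of $Z$ whose codimension is no larger. Hence the new $W$ is still contained in $V$, and the new value $\delta'$ of $\delta$ satisfies $\delta'/(4n)<(\delta/(4n))^2$. After $i$ iterations we have $\delta\le4n\cdot4^{-2^i}$. This forces $\delta=0$ as soon as $2^i>\log_4(4n)$, and the next iteration then finds $g=0$.
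\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one iteration of Algorithm~\ref{algo:main}. Lines 3 and 7, and the construction of the $B_j$, involve $O(k)$ products or inversions of $n\times n$ matrices and the extraction of bases from $O(kn)$ vectors. They cost $O(kn^\omega)$ operations. Deducing $P$ from $H$ is a change of variable in $O(n^2)$ polynomials of degree at most $d$. By divide and conquer it costs $O(n^2\M(d)\log(d))$, which is in $O(k\log(2k)n^\omega)$ since $k\le n^2$ and $\omega>2$. Line 6 costs $O(k\log(2k)n^\omega\log(n))$ by Theorem~\ref{thm:series}. Together with Proposition~\ref{prop:correct}, this gives the first bound of the theorem when $q$ is given.

Appendix~\ref{app:q} shows that $q$ can be found within this bound if the characteristic is zero or at least $200kn^2$. It also shows that otherwise the algorithm can be run over an extension of $\K$, at the price of a factor $O(\log(n)^2)$.
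\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:automata}]
From two automata, form the direct sum and negate the initial vector of the second. This gives an automaton $(\alpha,A_1,\ldots,A_k,\eta)$ with at most $2n$ states whose weights are the differences of the original ones. They all vanish if and only if $\alpha$ annihilates $\Orb(A_1,\ldots,A_k;\K\eta)$.

For minimization, let the columns of $C$ be a basis of $\Orb(A_1,\ldots,A_k;\K\eta)$, and let $C^+$ be a left inverse of $C$. Replace the automaton by $(\alpha C,C^+A_1C,\ldots,C^+A_kC,C^+\eta)$, then apply the transposed construction to the result. The automaton obtained is minimal and equivalent to the input \cite[Thm.\,3.6]{Kie20}. This takes two Krylov space computations, in which we pad the matrices with zeros to size $n$, and $O(kn^\omega)$ further operations.
\end{proof}

\begin{remark}
\label{rmk:verif}
\normalfont
Let $J\in\K^{n\times n}$ have ones on the superdiagonal and zeros elsewhere. For $A,B\in\K^{n\times n}$, consider the automaton with $3n$ states, with $\alpha$ the first and $\eta$ the last unit vector, and with matrices
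\[
  A_1=\begin{bmatrix}J&0&0\\0&0&0\\0&0&J\end{bmatrix},\qquad
  A_2=\begin{bmatrix}0&A&0\\0&0&B\\0&0&0\end{bmatrix}.
\]
The word $1^i\,2\,2\,1^j$ has weight $(AB)_{i+1,n-j}$ for $0\le i,j<n$, and all other words have weight zero. So the automata built from $(A,B)$ and from $(I,C)$ are equivalent if and only if $AB=C$.
\end{remark}

\section{Admissible systems: from series coefficients to Krylov spaces}
\label{sec:rank}

This section proves Theorem~\ref{thm:rank}, whose notation and assumptions we keep. Let $V=\Orb(P;v)$, which has dimension $r$.

\subsection{Iterates of the semilinear operator}

A subspace of $\K(x)^m$ which is stable under $\Phi$ could a priori depend on $x$. Admissibility rules this out for the subspace generated by $v$. The argument compares the system at $0$ and at infinity, as in Fuchs' relation for differential equations.

\begin{lemma}
\label{lem:cyclic}
The vectors $v,\Phi v,\ldots,\Phi^{r-1}v$ form a basis of $V\otimes\K(x)$ over $\K(x)$.
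\end{lemma}
\begin{proof}
Let $s$ be maximal such that $v,\ldots,\Phi^{s-1}v$ are linearly independent over $\K(x)$, and let $E$ be their span. All iterates lie in $V\otimes\K(x)$, so $1\le s\le r$. The operator $\Phi$ is injective and semilinear with respect to the automorphism $x\mapsto qx$, and $\Phi^sv\in E$. Hence $\Phi(E)=E$.

The vector $v\wedge\Phi v\wedge\cdots\wedge\Phi^{s-1}v$ is nonzero, with polynomial entries of degree at most $ds(s-1)/2$. Dividing it by the gcd of its entries gives a primitive vector $p$, of degree $e\le ds(s-1)/2<\ord(q)$. It spans $\bigwedge^sE$. From $\Phi(E)=E$ we obtain
\begin{equation}
\label{eq:plucker}
  \big(\textstyle\bigwedge^sP(x)\big)\,p(qx)=\gamma(x)\,p(x)
\end{equation}
for some nonzero $\gamma\in\K(x)$. Since the left side is polynomial and $p$ is primitive, $\gamma$ is a polynomial. Multiplying \eqref{eq:plucker} by the $s$th exterior power of the adjugate of $P$ shows that $\gamma$ divides every entry of $\det(P)^sp(qx)$. As $p(qx)$ is primitive, $\gamma$ divides $\det(P)^s$, which is a power of $1-x$.

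At $x=0$ we have $P(0)=I$ and $p(0)\ne0$, so $\gamma(0)=1$. Therefore $\gamma=(1-x)^j$ for some $j\ge0$. Next, $\bigwedge^sP$ has degree $ds$ and leading coefficient $(-1)^{ds}I$. Comparing the leading terms in \eqref{eq:plucker} gives $j=ds$ and $q^e=1$. Since $e<\ord(q)$, it follows that $e=0$.

Thus $p$ is constant, and $E=\{f\mid f\wedge p=0\}$ is defined by linear equations over $\K$. So $E=E_0\otimes\K(x)$ for a subspace $E_0\subseteq\K^m$ of dimension $s$, which contains $v$. For $w\in E_0$, the vector $P(x)w=\Phi w$ is in $E$, so its coefficients are in $E_0$. Hence $E_0$ is invariant under the coefficients of $P$, and contains $V$. This gives $s=r$ and $E_0=V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

Represent $G\bmod x^N$ by a polynomial matrix $\hat G$ of degree less than $N$, and let $c=\hat Gv$. By Lemma~\ref{lem:G}, the coefficients of $\hat G$ preserve $V$. So the coefficients of $c$ span a subspace $V'\subseteq V$, say of codimension $\lambda$. Choose a basis of $V$ whose first $r-\lambda$ vectors span $V'$, and use coordinates in this basis.

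Let $C\in\K[x]^{r\times r}$ be the matrix with columns $v,\Phi v,\ldots,\Phi^{r-1}v$. Its determinant is nonzero by Lemma~\ref{lem:cyclic}, and has degree at most $dr(r-1)/2$. By \eqref{eq:iterate},
\[
  \hat G|_V\;C=\begin{bmatrix}c(x)&c(qx)&\cdots&c(q^{r-1}x)\end{bmatrix}\bmod x^N .
\]
The last $\lambda$ rows of the right side are zero. So these rows of $\hat G|_V\,C$ are divisible by $x^N$, and $x^{\lambda N}$ divides $\det(\hat G|_V)\det(C)$. The first factor has constant term $1$, hence $x^{\lambda N}$ divides $\det(C)$. We conclude that $\lambda N\le dr(r-1)/2<dr^2/2$. \qed

\section{Expanding one column of the fundamental matrix}
\label{sec:series}

This section proves Theorem~\ref{thm:series}; here $P$ need not be admissible. Set
\[
  D=4d+2\ge6,\qquad \rho=(D+1)m<\ord(q).
\]
All series are taken modulo $x^\rho$, so that $G$ is well defined by Lemma~\ref{lem:G}, and so is its inverse.

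\subsection{Frames and their parity checks}

\begin{definition}
\label{def:frame}
Let $h$ be a power of $2$ dividing $m$, and let $b=m/h$. A \emph{frame of level $h$} is a pair of series matrices
\[
  L=Y\,G^{-1}\quad\text{and}\quad R=G\begin{bmatrix}X&v\end{bmatrix},
\]
where $Y\in\K[x]^{b\times m}$ and $X\in\K[x]^{m\times b}$ have degree less than $h$, such that the two $m\times m$ matrices
\[
  \cL=\begin{bmatrix}L_0\\\vdots\\L_{h-1}\end{bmatrix}
  \quad\text{and}\quad
  \cR=\begin{bmatrix}(GX)_0&\cdots&(GX)_{h-1}\end{bmatrix}
\]
are invertible. The frame is \emph{known to order $e$} if $L\bmod x^e$ and $R\bmod x^e$ are known.
\end{definition}

The choice $X=Y=I$ gives a frame of level $1$. At every level the last column of $R$ is $Gv$, so our goal is to know a frame of level $m$ to order $Dm$. The algorithm never needs $X$ and $Y$ themselves. It uses their degree bound through the following identities.

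\begin{lemma}
\label{lem:checks}
If $(L,R)$ is a frame of level $h$, then
\begin{equation}
\label{eq:checks}
  \sum_{i+j=s}q^{\ell j}L_iR_j=0\qquad\text{for }0\le\ell<4h\text{ and }Dh\le s<\rho .
\end{equation}
\end{lemma}
\begin{proof}
The left side is the coefficient of degree $s$ of $L(x)R(q^\ell x)$. By \eqref{eq:iterate},
\[
  L(x)R(q^\ell x)=Y(x)\,P^{(\ell)}(x)\begin{bmatrix}X(q^\ell x)&v\end{bmatrix}\bmod x^\rho .
\]
The right side is a polynomial matrix of degree at most $2(h-1)+d(4h-1)$, which is less than $Dh$.
\end{proof}

\subsection{Doubling the order of a frame}

In this subsection $h\le m/2$, so that $(2D+2)h\le\rho$. We first show how to obtain $h$ more coefficients of a frame from the known terms of the sums in \eqref{eq:checks}.

\begin{lemma}
\label{lem:step}
Let $D\le t<2D$, and let $(L,R)$ be a frame of level $h$ known to order $th$. Suppose that we are given the matrices
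\[
  \sigma_{\ell,s}=\sum_{\substack{i+j=s\\ i,j<th}}q^{\ell j}L_iR_j
  \qquad\text{for }0\le\ell<4h\text{ and }th\le s\le th+2h-2.
\]
Then the frame can be computed to order $(t+1)h$ using $O(m^\omega)$ operations.
\end{lemma}
\begin{proof}
Fix $s$ in this range; note that $Dh\le s<\rho$. The terms of \eqref{eq:checks} that are missing from $\sigma_{\ell,s}$ are those with $0\le j\le s-th$ or $th\le j\le s$. These indices belong to the set
\[
  \mathcal{J}=[0,2h)\cup[th,th+2h),
\]
which has $4h$ elements and does not depend on $s$. For $j\in\mathcal{J}$, let $\xi_{s,j}=L_{s-j}R_j$ if $j$ is the index of a missing term, and $\xi_{s,j}=0$ otherwise. Lemma~\ref{lem:checks} gives
\[
  \sum_{j\in\mathcal{J}}q^{\ell j}\xi_{s,j}=-\sigma_{\ell,s}\qquad\text{for }0\le\ell<4h .
\]
The elements of $\mathcal{J}$ are less than $\rho$, so the $q^j$ are distinct and this Vandermonde system is nonsingular. Its matrix is the same for the $2h-1$ values of $s$ and the $b(b+1)$ entries of $\sigma_{\ell,s}$. Inverting it once and applying the inverse to these $O(b^2h)$ right-hand sides costs $O(b^2h^\omega)\subseteq O(m^\omega)$.

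Among the products found are the $L_iR_j$ with $i\in[0,h)$ and $j\in[th,th+h)$, and those with $i\in[th,th+h)$ and $j\in[0,h)$. Discarding the last column of each product in the second family, we therefore know
\[
  \cL\begin{bmatrix}R_{th}&\cdots&R_{th+h-1}\end{bmatrix}
  \quad\text{and}\quad
  \begin{bmatrix}L_{th}\\\vdots\\L_{th+h-1}\end{bmatrix}\cR .
\]
Both have at most $2m$ rows and columns. The matrices $\cL$ and $\cR$ are known and invertible, so we obtain the new coefficients in $O(m^\omega)$ operations.
\end{proof}

To compute the $\sigma_{\ell,s}$, we need $4h$ products of polynomial matrices which differ only by a scaling of the variable. After evaluation on a geometric progression, they merge into a few products of constant matrices.

\begin{lemma}
\label{lem:twisted}
Let $1\le\tau<D$. Let $\tilde L\in\K[x]^{b\times m}$ and $\tilde R\in\K[x]^{m\times b'}$ have degree less than $\tau h$, with $b'\le2b$. The products $\tilde L(x)\tilde R(q^\ell x)$ for all $0\le\ell<4h$ can be computed using $O(\tau m^\omega)$ operations.
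\end{lemma}
\begin{proof}
Evaluate $\tilde L$ and $\tilde R$ at $q^a$ for $0\le a<(2\tau+4)h$. These points are distinct since $(2\tau+4)h\le\rho$. The sought products have degree less than $2\tau h$, so they are determined by the values $\tilde L(q^a)\tilde R(q^{a+\ell})$ for $a<2\tau h$ and $\ell<4h$.

For each $g<2\tau$, stack the matrices $\tilde L(q^a)$ for $a\in[gh,(g+1)h)$ into an $m\times m$ matrix. Place side by side the matrices $\tilde R(q^{a'})$ for $a'\in[gh,(g+5)h)$, forming a matrix with $m$ rows and at most $10m$ columns. The product of these two matrices contains all required values with $a\in[gh,(g+1)h)$. These $2\tau$ products cost $O(\tau m^\omega)$ operations.

There are $O(bm)$ polynomials to evaluate, and $4hbb'\in O(bm)$ to interpolate. This costs $O(bm\,\M(\tau h))$ operations. Since $bh=m$, $\tau h\le Dm\in O(m^3)$ and $\omega>2$, this bound is also in $O(\tau m^\omega)$.
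\end{proof}

\begin{proposition}
\label{prop:double}
A frame of level $h\le m/2$ known to order $Dh$ can be computed to order $2Dh$ using $O(D\log(D)\,m^\omega)$ operations.
\end{proposition}
\begin{proof}
Cut $L$ and $R$ into blocks of $h$ consecutive coefficients, numbered from $0$. A tile of Section~\ref{sec:subroutines} then selects a run of blocks of $L$ and a run of blocks of $R$. We maintain polynomial matrices $S_0,\ldots,S_{4h-1}$, initially zero. To \emph{process} a tile is to add to each $S_\ell$ the terms $q^{\ell j}L_iR_jx^{i+j}$ for which $(\lfloor i/h\rfloor,\lfloor j/h\rfloor)$ lies in that tile. For a tile of side $\tau<D$, this is one application of Lemma~\ref{lem:twisted}, followed by multiplications by powers of $q$ and $x$ and by additions. It costs $O(\tau m^\omega)$.

For $t=D,\ldots,2D-1$, with the frame known to order $th$, we process the tiles that are ready at time $t$ and not yet processed. They involve only known coefficients, and their sides are less than $D$ by Lemma~\ref{lem:tiles}. At this point $S_\ell$ contains only terms with $i,j<th$. It contains all such terms with $i+j\le th+2h-2$: their block indices are less than $t$ and have sum at most $t+1$, so their tile is ready by Lemma~\ref{lem:tiles}. Hence $\sigma_{\ell,s}$ is the coefficient of degree $s$ of $S_\ell$, and Lemma~\ref{lem:step} gives the frame to order $(t+1)h$.

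The sides of the processed tiles sum to $O(D\log(D))$, and Lemma~\ref{lem:step} is used $D$ times.
\end{proof}

\subsection{Halving the size of a frame}

\begin{proposition}
\label{prop:merge}
Given a frame of level $h\le m/2$ to order $2Dh$, one can compute a frame of level $2h$ to order $2Dh$ using $O(m^\omega+Dm^2)$ operations.
\end{proposition}
\begin{proof}
Write $X=[X'\;\;X'']$ with two blocks of $b/2$ columns, and let $C'=GX'$ and $C''=GX''$. For $\lambda\in\K$, the matrix $X'+\lambda x^hX''$ has degree less than $2h$, and its product by $G$ is $C'+\lambda x^hC''$. The first $2h$ coefficients of this series are
\[
  C'_0,\;\ldots,\;C'_{h-1},\quad C'_h+\lambda C''_0,\;\ldots,\;C'_{2h-1}+\lambda C''_{h-1}.
\]
Since $\cR$ is invertible, the columns of $C'_0,\ldots,C'_{h-1},C''_0,\ldots,C''_{h-1}$ form a basis of $\K^m$. In this basis, the matrix formed by the $2h$ coefficients above is
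\[
  \begin{bmatrix}I_{m/2}&T'\\0&T+\lambda I_{m/2}\end{bmatrix}.
\]
The matrices $T$ and $T'$ do not depend on $\lambda$, and are computed in $O(m^\omega)$ operations. We compute $\det(\lambda I+T)$ as a polynomial in $\lambda$, in $O(m^\omega)$ operations by \cite[Thm.\,1.1]{NP21}. It is monic of degree $m/2$, so one of the distinct elements $1,q,\ldots,q^{m/2}$ is not a root. We find such a $\lambda$ in $O(m^2)$ operations.

The new right series is $[C'+\lambda x^hC''\;\;\;Gv]$. It satisfies the conditions of Definition~\ref{def:frame} at level $2h$, and is obtained to order $2Dh$ in $O(Dm^2)$ operations. The new left series is obtained by the transposed construction, from the two halves of the rows of $L$ and the invertibility of $\cL$, with its own scalar $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:series}}

\begin{algorithm}[ht]
\caption{\algo{SeriesColumn}$(P,v,q)$}
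\label{algo:series}
\begin{algorithmic}[1]
\Require $P$, $v$ and $q$ as in Theorem~\ref{thm:series}.
\Ensure $G(x)v\bmod x^{Dm}$, where $D=4d+2$.
\State $L\gets G^{-1}\bmod x^D$; \ $R\gets[G\;\;Gv]\bmod x^D$
\For{$h=1,2,4,\ldots,m/2$}
  \State extend $(L,R)$ from order $Dh$ to order $2Dh$ \Comment{Proposition~\ref{prop:double}}
  \State replace $(L,R)$ by a frame of level $2h$, known to order $2Dh$ \Comment{Proposition~\ref{prop:merge}}
\EndFor
\State \Return the last column of $R$
\end{algorithmic}
\end{algorithm}

At the start of the iteration for $h$ in Algorithm~\ref{algo:series}, the pair $(L,R)$ is a frame of level $h$ known to order $Dh$. So the loop ends with a frame of level $m$ known to order $Dm$, and the output is correct. Each of the $\log_2(m)$ iterations costs $O(D\log(D)m^\omega)$ operations.

It remains to bound the cost of Line 1. For $s\ge1$, the matrix $(q^s-1)G_s$ is the coefficient of degree $s-1$ of $G\cdot(P-I)/x$, which involves only $G_0,\ldots,G_{s-1}$. We accumulate this product tile by tile as in Proposition~\ref{prop:double}, using Lemma~\ref{lem:twisted} with $h=1$ and keeping only $\ell=0$. By Lemma~\ref{lem:tiles}, its coefficient of degree $s-1$ is complete once the tiles ready at time $s$ are processed. This gives $G\bmod x^D$ in $O(D\log(D)m^\omega)$ operations. The inverse $F=G^{-1}$ is then obtained in the same way, since $-F_s$ is the coefficient of degree $s-1$ of $F\cdot(G-I)/x$. As $D\in O(d)$, the total cost is $O(d\log(2d)\,m^\omega\log(m))$. \qed

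\appendix
\section{An element of large order}
\label{app:q}

Let $Q=28(k+5)n^2$. We have $Q+1<200kn^2$ and $\log(Q)\in O(\log(n))$.

\begin{lemma}
\label{lem:order}
Given $Q+1$ distinct nonzero elements of a field, an element of order greater than $Q$ can be found deterministically in $O(Q\log(Q)^2)$ field operations.
\end{lemma}
\begin{proof}
We maintain an element $g$ of known order $o\le Q$, starting with $g=1$. At most $o$ of the given elements $a$ satisfy $a^o=1$, so we find one with $a^o\neq1$ in $O(Q\log(Q))$ operations. We compute its first $Q$ powers. If none is $1$, we return $a$. Otherwise we know its order $o'$, which does not divide $o$. Write $\operatorname{lcm}(o,o')=e e'$ with $e\mid o$, $e'\mid o'$ and $\gcd(e,e')=1$. Then $g^{o/e}a^{o'/e'}$ has order $ee'\ge2o$. We return this element if $ee'>Q$, and otherwise take it as the new $g$. There are $O(\log(Q))$ such steps.
\end{proof}

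We begin by computing $1,2,\ldots,Q+1$ in $\K$. If none of them is zero, which is the case when the characteristic is zero or at least $200kn^2$, Lemma~\ref{lem:order} yields $q\in\K$. Its cost is in $O(kn^\omega)$ since $\omega>2$.

Otherwise we have found the characteristic $p\le Q+1$. Let $s\in O(\log(n))$ be minimal with $p^s>Q+1$. Shoup's deterministic algorithm \cite{Sho90} gives an irreducible $\varphi\in\F_p[z]$ of degree $s$ in $p^{1/2}(s\log(p))^{O(1)}$ operations. Lemma~\ref{lem:order} then gives an element $q$ of order greater than $Q$ in $\F_p[z]/(\varphi)$. Both steps cost $O(kn^\omega)$ operations.

The polynomial $\varphi$ is squarefree over $\K$, but it may be reducible. We handle this by dynamic evaluation \cite{DDD85}. We run Algorithm~\ref{algo:main} over $\K[z]/(\psi)$, starting with $\psi=\varphi$, and put its output in reduced echelon form. Before each zero test or inversion, we compute the gcd of the operand with $\psi$. If this splits $\psi$ into two nonconstant factors, we replace $\psi$ by one of smallest degree and restart.

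Let $\psi_0$ be an irreducible factor of the current $\psi$ over $\K$, and let $\K'=\K[z]/(\psi_0)$. The field $\F_p[z]/(\varphi)$ embeds in $\K'$, so $q$ keeps its order there. Up to a restart, the computation reduces modulo $\psi_0$ to a run of the algorithm over $\K'$. A completed run therefore gives, modulo each $\psi_0$, the reduced echelon basis of $\Orb(A_1,\ldots,A_k;U)\otimes\K'$. This basis is the reduced echelon basis of $\Orb(A_1,\ldots,A_k;U)$ itself, with entries in $\K$. By the Chinese remainder theorem, it is the computed matrix.

An operation modulo $\psi$ costs $O(\deg(\psi)^2)$ operations in $\K$, and a matrix product modulo $\psi$ reduces to $O(\deg(\psi)^2)$ matrix products over $\K$. The degree of $\psi$ is at least halved at each restart. Over all runs, the cost is thus multiplied by $O(s^2)\subseteq O(\log(n)^2)$. This completes the proof of Theorem~\ref{thm:main}.

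\end{document}
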